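\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem,natbib}
\usepackage[ruled,linesnumbered]{algorithm2e}
\newtheorem{assumption}{Assumption}
\newtheorem{condition}{Condition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\bP}{\mathbb P}
\newcommand{\bE}{\mathbb E}
\newcommand{\bR}{\mathbb R}
\newcommand{\cA}{\mathcal A}
\newcommand{\cS}{\mathcal S}
\newcommand{\cV}{\mathcal V}
\newcommand{\cX}{\mathcal X}
\newcommand{\cO}{\mathcal O}
\newcommand{\bu}{\mathbf u}
\newcommand{\Reg}{\mathrm{Regret}}
\newcommand{\Vio}{\mathrm{Violation}}

\title{Aggressive Exploration under Instantaneous Constraints:\\
A Short Proof and a Correction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper revisits the main theorem of Wei, Liu and Ying on LSVI-AE, an
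algorithm for linear MDPs with instantaneous hard constraints. The theorem
asserts $\tilde\cO(\sqrt{d^3H^4K})$ regret, and a violation at most
$2H^2\log K$ above the cumulative error of the cost estimator, for costs that
are linear or lie in a reproducing kernel Hilbert space (RKHS). It cannot be
proved in full because its RKHS case is false: we construct an instance with
polylogarithmic information gain on which LSVI-AE has linear regret. For linear
costs, we obtain both stated bounds after changing one line of the algorithm, so
that the penalty stays in the Bellman backup. The proof has two short lemmas and
explicit constants, and it imports only Hoeffding's lemma and the
Azuma--Hoeffding inequality. With additional arguments, the same scheme covers
the unchanged algorithm for linear costs, at the price of a logarithm of the
number of actions, and a restarted variant for RKHS costs, at the price of the
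square root of the information gain.
\end{abstract}

\section{Introduction}
In many applications of reinforcement learning (RL), an unsafe action cannot be
made up for by cautious actions later. Instantaneous constraints model this by
requiring a nonpositive cost at every step and by adding up violations without
cancellation.

\citet{WLY} studied such constraints in linear MDPs where no safe action is
known in advance. Their algorithm, LSVI-AE, maximizes an optimistic $Q$-value
minus a penalty on an optimistic cost estimate. The proof of their Theorem~1
passes through eleven lemmas and has a gap at the covering argument. That
argument is stated for penalized maxima, and its proof holds the cost function
fixed. The algorithm, however, backs up the \emph{unpenalized} value of the
maximizer, which can jump under an arbitrarily small change of parameters. Its
cost estimate also depends on the next states used in the regression.

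We give a short proof of a corrected theorem and show that a correction is
necessary. Table~\ref{tab} compares the statements. The contributions are as
follows.

\begin{table}[t]
\centering
\begin{tabular}{llll}
\toprule
\bf Result & \bf Algorithm & \bf Cost & \bf Regret\\
\midrule
\citet{WLY}, claimed & original & linear / RKHS & $\cO(\sqrt{d^3H^4K}\,\iota)$\\
Theorem~\ref{th:main} & penalized backup & linear & $22\sqrt{d^3H^4K}\,\iota$\\
Theorem~\ref{th:orig} & original & linear & $\cO(\sqrt{d^3H^4K}(\iota+\log|\cA|))$\\
Theorem~\ref{th:lower} & either backup & RKHS & $(1-o(1))K$ on an instance\\
Theorem~\ref{th:rkhs} & penalized, restarted & RKHS & $22\sqrt{(1+3\gamma_K)d^3H^4K}\,\iota$\\
\bottomrule
\end{tabular}
\caption{Regret over $K$ episodes of length $H$, with feature dimension $d$,
action set $\cA$, information gain $\gamma_K$ and $\iota=\log(2dHK/p)$.}
\label{tab}
\end{table}

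\begin{itemize}[leftmargin=*]
\item For linear costs and the penalized backup, we prove the stated regret and
violation bounds under the original assumptions. The whole proof is in
Section~\ref{sec:proof}. One scalar tail bound on one grid replaces the
self-normalized inequality, the covering lemmas and the three-term error
decomposition. One comparison with the optimal action gives both optimism and
the violation bound, so no joint regret-plus-violation estimate is needed.
\item We disprove the RKHS case for every choice of the constant in the bonus,
even with a fixed initial state and exact cost observations. We also give
guarantees for the original backup with linear costs, and for a restarted
variant with arbitrary kernels. These results are proved in the appendix, and
the short proof does not use them.
\end{itemize}

\subsection{Related Work}
\citet{Amani} and \citet{Shi} treat instantaneous constraints with linear
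function approximation, given safe actions or a safe subgraph. \citet{Xiong} and
\citet{Zuo} treat tabular problems without such knowledge. Both difficulties
above have been noticed in other algorithms. \citet{Ghosh} observed that a
policy greedy for a composite objective obstructs the covering of the individual
value functions, and they used a softmax instead. \citet{Rok} showed that
data-dependent safe sets invalidate the covering argument of \citet{Amani}. We
know of no earlier correction or second proof of the theorem of \citet{WLY}.

Our tools are established ones. The optimism argument is that of \citet{Jin},
and the penalized maximum already appears in the appendix of \citet{WLY}.
Controlling least squares by an exponential supermartingale is standard; see
\citet{RVR}. The elliptical potential and determinant doubling are used as in
\citet{APS}. The proof of Theorem~\ref{th:orig} combines barycentric spanners
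\citep{AK}, the coupling of \citet{HRS}, and symmetrization under that coupling
as in \citet{BRS}.

\section{Problem Formulation}
An episodic MDP has a measurable state space $\cS$, a finite action set $\cA$,
horizon $H$, transition kernels $\bP_h$, rewards $r_h\in[0,1]$ and costs
$g_h\in[-1,1]$. Episode $k$ begins at an arbitrary state $x_1^k$. After playing
$a_h^k$ in $x_h^k$, the learner sees the reward, the next state and a cost
observation $G_h^k\in[-1,1]$. The algorithm of \citet{WLY} uses \emph{exact}
observations $G_h^k=g_h(x_h^k,a_h^k)$; our upper bounds also allow noise.

Write $\bP_hV(x,a)=\int V\,d\bP_h(\cdot\mid x,a)$. The values of a policy $\pi$
are given by
\[
Q_h^\pi=r_h+\bP_hV_{h+1}^\pi,\qquad V_h^\pi(x)=Q_h^\pi(x,\pi_h(x)),\qquad
V_{H+1}^\pi=0.
\]

\begin{assumption}[Feasibility]\label{as:fea}
For every $h$ and $x$, some action $a$ is safe, meaning $g_h(x,a)\le0$.
\end{assumption}

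Let $\pi^*$ be optimal among the policies that take only safe actions, with
values $Q_h^*$ and $V_h^*$. With $z_+=\max\{z,0\}$, a learner that follows
$\pi^k$ in episode $k$ has
\[
\Reg(K)=\sum_{k=1}^K\big(V_1^*-V_1^{\pi^k}\big)(x_1^k),\qquad
\Vio(K)=\sum_{k=1}^K\sum_{h=1}^H g_h(x_h^k,a_h^k)_+ .
\]

\subsection{Linear Constrained Markov Decision Processes}
\begin{assumption}\label{as:lin}
There are a known map $\phi:\cS\times\cA\to\bR^d$, unknown $\bR^d$-valued
measures $\mu_h$ and unknown vectors $\theta_{r,h}$ such that
$\bP_h(\cdot\mid x,a)=\langle\phi(x,a),\mu_h(\cdot)\rangle$ and
$r_h=\langle\phi,\theta_{r,h}\rangle$. They satisfy $\|\phi\|\le1$,
$\|\theta_{r,h}\|\le\sqrt d$ and $\|\int V\,d\mu_h\|\le\sqrt d\,\sup|V|$.
\end{assumption}
The last inequality is the normalization $\|\mu_h(\cS)\|\le\sqrt d$ in the form
in which \citet{WLY} use it. We write $\phi_h^k=\phi(x_h^k,a_h^k)$ and
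$\|v\|_\Lambda^2=v^\top\Lambda v$.

\section{Algorithm}
Algorithm~\ref{alg} is LSVI-AE with $\lambda=1$ and a choice between two
backups:
\begin{align}
V_h^k(x)&=Q_h^k(x,\pi_h^k(x)) &&\text{(original)},\label{eq:orig}\\
V_h^k(x)&=\max_a\{Q_h^k(x,a)-Z_h^k\,\hat g_h^k(x,a)_+\}
&&\text{(penalized)}.\label{eq:pen}
\end{align}
Ties go to the first action in a fixed order. By induction,
$k-1\le Z_h^k\le k$.

\begin{algorithm}[ht]
\caption{LSVI-AE \citep{WLY}, with a choice of backup}\label{alg}
Set $Z_h^1=1$ and $V_{H+1}^k=0$\;
\For{$k=1,\dots,K$}{
\For{$h=H,\dots,1$}{
$\Lambda_h^k=I+\sum_{\tau<k}\phi_h^\tau(\phi_h^\tau)^\top$ and
$b_h^k=\|\phi\|_{(\Lambda_h^k)^{-1}}$\;
$w_h^k=(\Lambda_h^k)^{-1}\sum_{\tau<k}\phi_h^\tau
[r_h(x_h^\tau,a_h^\tau)+V_{h+1}^k(x_{h+1}^\tau)]$\;
$Q_h^k=\min\{\langle w_h^k,\phi\rangle+\beta b_h^k,\,H\}$\;
$\pi_h^k(x)=\arg\max_a\{Q_h^k(x,a)-Z_h^k\,\hat g_h^k(x,a)_+\}$\;
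Define $V_h^k$ by \eqref{eq:orig} or \eqref{eq:pen}\;}
Play $\pi^k$ and set $Z_h^{k+1}=\max\{Z_h^k+(G_h^k)_+,\,k\}$ for all $h$\;}
\end{algorithm}

\noindent{\bf Optimistic Estimates of $g$:} Fix $p\in(0,1/2)$. Both estimators
of \citet{WLY} have the form $\hat g_h^k=\bar g_h^k-\alpha_h^k\sigma_h^k$, with
width $e_h^k=2\alpha_h^k\sigma_h^k$. In both cases $\hat g_h^1\le0$.
\begin{itemize}[leftmargin=*]
\item {\bf RKHS costs.} Here $g_h=\langle\vartheta_h,\psi_h\rangle$, where
$\psi_h$ is the feature map of the kernel and $\|\vartheta_h\|,\|\psi_h\|\le1$.
With $\lambda_g=1+2/K$, the Gaussian process estimator \citep{CG} reads
\[
\Sigma_h^k=I+\frac1{\lambda_g}\sum_{\tau<k}\psi_h^\tau(\psi_h^\tau)^\top,\quad
\bar g_h^k=\frac1{\lambda_g}\psi_h^\top(\Sigma_h^k)^{-1}
\sum_{\tau<k}\psi_h^\tau G_h^\tau,\quad
\sigma_h^k=\|\psi_h\|_{(\Sigma_h^k)^{-1}},
\]
and $\alpha_h^k=1+\sqrt{2(\gamma_h^k+1+\log(2H/p))}$. The information gain
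$\gamma_h^k$ is the supremum of $\frac12\log\det\Sigma_h^k$ over all sequences
of $k-1$ inputs, and $\gamma_K=\max_h\gamma_h^K$.
\item {\bf Linear costs.} Here $g_h$ is linear in $\phi$. The estimator has
$\bar g_h^k=\langle\hat\theta_h^k,\phi\rangle$ and $\sigma_h^k=b_h^k$, with
\[
\hat\theta_h^k=(\Lambda_h^k)^{-1}\sum_{\tau<k}\phi_h^\tau G_h^\tau,\qquad
\alpha_h^k=\sqrt d+\sqrt{d\log((1+k)H/p)}.
\]
\end{itemize}
As in the original theorem, validity of the estimator is a hypothesis.

\begin{condition}\label{cond}
With probability at least $1-p$, the inequalities
$0\le g_h-\hat g_h^k\le e_h^k$ hold on $\cS\times\cA$ for all $h$ and $k$.
\end{condition}

\section{Main Results}
Throughout, put
\[
L=2dHK/p,\qquad \iota=\log L,\qquad
E_K=\sum_{k=1}^K\sum_{h=1}^H e_h^k(x_h^k,a_h^k).
\]
Note that $L>4dHK$ and $\iota>1$.

\subsection{Performance Guarantee}
\begin{theorem}\label{th:main}
Suppose that Assumptions~\ref{as:fea} and~\ref{as:lin} and Condition~\ref{cond}
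hold with linear costs. Run Algorithm~\ref{alg} with the penalized
backup~\eqref{eq:pen} and $\beta=5dH\sqrt\iota$. With probability at least
$1-2p$,
\[
\Reg(K)\le22\sqrt{d^3H^4K\iota^2},\qquad \Vio(K)\le E_K+2H^2\log K .
\]
\end{theorem}

These are the bounds of \citet[Theorem~1]{WLY}. For the original backup, only
the logarithm changes.

\begin{theorem}\label{th:orig}
Under the same assumptions, use the original backup~\eqref{eq:orig} and
$\beta=cdH\sqrt{\iota'}$, where $\iota'=\log(L|\cA|)$ and $c$ is a large enough
absolute constant. With probability at least $1-2p$, we have
$\Reg(K)=\cO(\sqrt{d^3H^4K}\,\iota')$ and $\Vio(K)\le E_K+2H^2\log K$.
\end{theorem}
In particular, the stated order holds for the unchanged algorithm whenever
$|\cA|$ is polynomial in $L$.

\subsection{Lower Bound}
For RKHS costs the stated regret bound fails with either backup.

\begin{theorem}\label{th:lower}
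Fix $c>0$ and $p\in(0,1/2)$. For every large $K$ there is an instance with RKHS
costs, $H=3$, a fixed initial state and exact observations, with the following
properties. Assumptions~\ref{as:fea} and~\ref{as:lin} and Condition~\ref{cond}
hold, and $d$, $|\cS|$, $|\cA|$ and $\gamma_K$ are $(\log K)^{\cO(1)}$.
Algorithm~\ref{alg}, with either backup and $\beta=cdH\sqrt\iota$, has
$\Reg(K)\ge(1-o(1))K$ with probability $1-o(1)$.
\end{theorem}

In the instance, the kernel estimator remembers which action was played at each
sampled state. Two features with the same transition law therefore receive
different regression targets, and extrapolating from them underestimates the
optimal action for the rest of the run.

\subsection{Discussion on Extension to RKHS Costs}
The dependence behind Theorem~\ref{th:lower} disappears if the cost estimate is
fixed before the regression data are collected. Call episode $k$ a
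\emph{refresh} of step $h$ if $k=1$, or if $\det\Sigma_h^k$ exceeds twice its
value at the previous refresh. Let $t_h(k)\le k$ be the latest refresh, and put
$t_{H+1}(k)=1$. The \emph{restarted} algorithm uses $\hat g_h^{t_h(k)}$ in place
of $\hat g_h^k$, and forms $\Lambda_h^k$ and $w_h^k$ from the episodes
$t_{h+1}(k)\le\tau<k$ only.

\begin{theorem}\label{th:rkhs}
Suppose that Assumptions~\ref{as:fea} and~\ref{as:lin} and Condition~\ref{cond}
hold with RKHS costs. With probability at least $1-2p$, the restarted algorithm
with backup~\eqref{eq:pen} and $\beta=5dH\sqrt\iota$ has
\[
\Reg(K)\le22\sqrt{(1+3\gamma_K)d^3H^4K\iota^2},\qquad
\Vio(K)\le\sqrt2\,E_K+2H^2\log K .
\]
With exact observations, the factor $\sqrt2$ can be dropped.
\end{theorem}

\subsection{Proof of Theorem~\ref{th:main}}\label{sec:proof}
For $\omega=(w,A,\theta,B)$ with $w,\theta\in\bR^d$ and
$A,B\in\bR^{d\times d}$, let
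\[
Q_\omega=\min\{\langle w,\phi\rangle+\|A\phi\|,H\},\quad
C_\omega=(\langle\theta,\phi\rangle-\|B\phi\|)_+,\quad
V_\omega(x)=\max_a\,(Q_\omega-C_\omega)(x,a)_+ .
\]
Let $\cV$ be the set of $V_\omega$ for which every entry of $\omega$ lies in
$[-L^2,L^2]$. Its members take values in $[0,H]$, and $0\in\cV$.

For $V:\cS\to[0,H]$, put $w_h(V)=\theta_{r,h}+\int V\,d\mu_h$, so that
$r_h+\bP_hV=\langle w_h(V),\phi\rangle$. Let $\hat w_h^k(V)$ be the vector
$w_h^k$ computed with $V$ in place of $V_{h+1}^k$. Then
$\|w_h(V)\|\le2H\sqrt d$, and $\|\hat w_h^k(V)\|\le2HK$ because
$\Lambda_h^k\succeq I$. The first lemma says that the regression is accurate on
all of $\cV$.

\begin{lemma}\label{le:reg}
With probability at least $1-p/2$, we have
$\|\hat w_h^k(V)-w_h(V)\|_{\Lambda_h^k}\le\beta$ for all $h$, $k$ and
$V\in\cV$.
\end{lemma}
\begin{proof}
Fix $h$ and $k$. For $V:\cS\to[0,H]$ and $v\in\bR^d$, define
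\[
F(V,v)=\sum_{\tau<k}(2u_\tau\xi_\tau-u_\tau^2),\qquad
u_\tau=\langle v,\phi_h^\tau\rangle,\qquad
\xi_\tau=V(x_{h+1}^\tau)-\bP_hV(x_h^\tau,a_h^\tau).
\]
Take $v=\hat w_h^k(V)-w_h(V)$, which has norm at most $L$. The ridge objective
is a quadratic minimized at $\hat w_h^k(V)$, so its value at $w_h(V)$ exceeds
its minimum by $\|v\|_{\Lambda_h^k}^2$. That value is
$\sum\xi_\tau^2+\|w_h(V)\|^2$, and the minimum is at least
$\sum(\xi_\tau-u_\tau)^2$. Hence
\begin{equation}\label{eq:basic}
\|v\|_{\Lambda_h^k}^2\le F(V,v)+4dH^2 .
\end{equation}

Now let $(V,v)$ be deterministic. Given the history up to $a_h^\tau$, the
variable $\xi_\tau$ is centered and lies in an interval of length $H$.
Hoeffding's lemma bounds the conditional mean of $e^{s\xi_\tau}$ by
$e^{s^2H^2/8}$. Taking $s=4u_\tau/H^2$ for each $\tau$ gives
$\bE\,e^{2F(V,v)/H^2}\le1$, and so
\begin{equation}\label{eq:tail}
\Pr\{F(V,v)>13d^2H^2\iota\}\le L^{-26d^2}.
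\end{equation}

Finally, given $V_\omega\in\cV$ and $\|v\|\le L$, round each of the at most
$5d^2$ entries of $(\omega,v)$ toward zero to a multiple of $L^{-2}$. There are
at most $(2L^4+1)^{5d^2}\le L^{25d^2}$ outcomes. Rounding moves $V_\omega$ by at
most $4dL^{-2}$, hence $\xi_\tau$ by at most $8dL^{-2}$, and it moves $u_\tau$
by at most $dL^{-2}$. As $|u_\tau|,|\xi_\tau|\le L$, it moves $F$ by at most
$20dK/L\le5$. Apply \eqref{eq:tail} to every outcome and every $(h,k)$. Outside
an event of probability $HK/L\le p/2$, the right side of \eqref{eq:basic} is
always at most $13d^2H^2\iota+5+4dH^2\le\beta^2$.
\end{proof}

The second lemma is deterministic.

\begin{lemma}\label{le:opt}
On the events of Lemma~\ref{le:reg} and Condition~\ref{cond}, for all $h,k,x$
and $a=\pi_h^k(x)$,
\[
V_h^*(x)\le V_h^k(x)\le(r_h+\bP_hV_{h+1}^k+2\beta b_h^k)(x,a)
\qquad\text{and}\qquad Z_h^k\,\hat g_h^k(x,a)_+\le H .
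\]
\end{lemma}
\begin{proof}
We use backward induction on $h$, with the hypothesis that $V_{h+1}^k\in\cV$
and $V_{h+1}^k\ge V_{h+1}^*$. This holds for $h=H$. Lemma~\ref{le:reg} and
Cauchy--Schwarz give
$|\langle w_h^k,\phi\rangle-r_h-\bP_hV_{h+1}^k|\le\beta b_h^k$. Since
$Q_h^*\le H$, it follows that
\[
Q_h^*\le Q_h^k\le r_h+\bP_hV_{h+1}^k+2\beta b_h^k .
\]
The safe action $\pi_h^*(x)$ is not penalized, because $\hat g_h^k\le g_h$. By
the choice of $a$,
\[
Q_h^k(x,a)-Z_h^k\,\hat g_h^k(x,a)_+\ \ge\ Q_h^k(x,\pi_h^*(x))\ \ge\ V_h^*(x)\ \ge\ 0 .
\]
These two displays and $Q_h^k\le H$ give all the stated inequalities. To
complete the induction, note that $V_h^k\ge0$ implies $V_h^k=V_\omega$ for
\begin{equation}\label{eq:omega}
\omega=\big(w_h^k,\ \beta(\Lambda_h^k)^{-1/2},\ Z_h^k\hat\theta_h^k,\
Z_h^k\alpha_h^k(\Lambda_h^k)^{-1/2}\big).
\end{equation}
The entries of the four components are bounded by $2HK$, $\beta$, $K^2$ and
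$2K\sqrt{d\iota}$, respectively. Each bound is at most $L^2$, so $V_h^k\in\cV$.
\end{proof}

We now work on these two events. Both bounds use the inequality
$z\le2\log(1+z)$ for $z\in[0,1]$.

\medskip\noindent{\bf Regret:} Let $X_k=\sum_hb_h^k(x_h^k,a_h^k)\in[0,H]$, and
let $\bE_k$ condition on the first $k-1$ episodes and $x_1^k$. Subtract the
Bellman equation of $\pi^k$ from the upper bound in Lemma~\ref{le:opt} and
iterate over $h$. This gives
\[
(V_1^*-V_1^{\pi^k})(x_1^k)\le(V_1^k-V_1^{\pi^k})(x_1^k)\le2\beta\,\bE_kX_k .
\]
By Azuma--Hoeffding, $\sum_k\bE_kX_k\le\sum_kX_k+H\sqrt{K\iota/2}$ except with
probability $e^{-\iota}\le p/2$. Since
$\det\Lambda_h^{k+1}=(1+b_h^k(x_h^k,a_h^k)^2)\det\Lambda_h^k$,
\begin{equation}\label{eq:pot}
\sum_kb_h^k(x_h^k,a_h^k)^2\le2\log\det\Lambda_h^{K+1}\le2d\log(1+K)\le2d\iota .
\end{equation}
Thus $\sum_kX_k\le H\sqrt{2dK\iota}$ by Cauchy--Schwarz, and
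\[
\Reg(K)\le2\beta H\big(\sqrt{2dK\iota}+\sqrt{K\iota/2}\big)
\le22\sqrt{d^3H^4K\iota^2}.
\]

\noindent{\bf Violation:} Condition~\ref{cond} gives
$(g_h)_+\le e_h^k+(\hat g_h^k)_+$. The last term vanishes for $k=1$. For
$k\ge2$, Lemma~\ref{le:opt} bounds it by $H/(k-1)$ at the action played.
Therefore
\[
\Vio(K)\le E_K+\sum_{k=2}^K\frac{H^2}{k-1}
\le E_K+2H^2\sum_{k=2}^K\log\frac k{k-1}=E_K+2H^2\log K .
\]
The three failure probabilities add up to at most $2p$. \qed

\section{Conclusion}
With the penalty kept in the backup, the guarantee of \citet{WLY} for linear
costs follows from one least-squares estimate and one comparison with the
optimal action. For RKHS costs their guarantee is false, and restarts recover it
up to a factor of order $\sqrt{1+\gamma_K}$ in the regret. We have not settled
whether $\log|\cA|$ can be removed for the original backup with linear costs, or
whether a different algorithm attains the stated RKHS bounds.

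\appendix
\section*{Appendix}

\section{Auxiliary Lemmas}
\begin{lemma}\label{le:gp}
With RKHS costs and exact observations, $|g_h-\bar g_h^k|\le\sigma_h^k$. Since
$\alpha_h^k\ge3$, the inequalities of Condition~\ref{cond} then hold surely.
\end{lemma}
\begin{proof}
Substituting $G_h^\tau=\langle\vartheta_h,\psi_h^\tau\rangle$ gives
$g_h-\bar g_h^k=\psi_h^\top(\Sigma_h^k)^{-1}\vartheta_h$. Apply Cauchy--Schwarz
and $\Sigma_h^k\succeq I$.
\end{proof}

\begin{lemma}[\citealp{Warren}; this form is in \citealp{GJ}]\label{le:warren}
A list of $s$ real polynomials of degree at most $r$ in $n\le s$ variables takes
at most $(8ers/n)^n$ sign vectors in $\{-,0,+\}^s$.
\end{lemma}

\section{Proofs of the Remaining Theorems}

\subsection{Proof of Theorem~\ref{th:orig}}
Let $c\ge1$ and $R=cL^2|\cA|$, so that $\beta\le R$. Let $\pi_\omega(x)$ be the
first maximizer of $(Q_\omega-C_\omega)(x,\cdot)$, and put
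$W_\omega(x)=Q_\omega(x,\pi_\omega(x))_+$.

Fix $h$ and $k$. If $h<H$ and the parameter \eqref{eq:omega} of step $h+1$ has
all entries in $[-R,R]$, let $\omega$ be that parameter. Otherwise let
$\omega=0$. Put $V=W_\omega$ and $v=\hat w_h^k(V)-w_h(V)$. We will show that
\begin{equation}\label{eq:mgf}
\bE\,e^{F(V,v)/(2H^2)}\le R^{\cO(d^2)} .
\end{equation}
This suffices. By Markov's inequality and \eqref{eq:basic}, with probability at
least $1-p/2$ we have $\|v\|_{\Lambda_h^k}^2=\cO(d^2H^2(\iota'+\log c))$ for all
$h,k$, which is at most $\beta^2$ for large $c$. The proof of
Lemma~\ref{le:opt} needs the regression bound only at $V_{h+1}^k$, so it applies
with $W_\omega$ and $R$ in place of $V_\omega$ and $L^2$. The regret and
violation calculations then apply with the new $\beta$.

\medskip\noindent{\bf Sampling from a pool:} Choose a basis of the span of the
features, consisting of features, whose absolute determinant is at least half
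the supremum over such bases. By Cramer's rule, every feature has coefficients
in $[-2,2]$ in this basis. Hence $\bP_h(\cdot\mid x,a)\le2d\,\nu$ for all
$(x,a)$, where $\nu$ is the average of the transition laws of the basis
features.

For each $\tau<k$, draw in advance two independent streams of proposals from
$\nu$, together with the uniform variables for their acceptance tests. Once
$(x_h^\tau,a_h^\tau)$ is known, rejection sampling with acceptance probability
$1/(2d)$ produces two independent draws from
$\bP_h(\cdot\mid x_h^\tau,a_h^\tau)$. A fresh fair coin makes one of them
$x_{h+1}^\tau$. The other, $\bar x^\tau$, is never shown to the learner, so it
keeps this law conditionally on the learner's entire history. Thus $F(V,v)$ is
the conditional mean of
\[
\bar F(V,v)=\sum_{\tau<k}\big(2u_\tau[V(x_{h+1}^\tau)-V(\bar x^\tau)]-u_\tau^2\big).
\]
By Jensen's inequality, it is enough to prove \eqref{eq:mgf} for $\bar F$.

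Let $\cX$ consist of the first $4dK$ proposals of every stream, so that
$|\cX|\le8dK^2$. Some draw falls outside $\cX$ with probability at most
$2Ke^{-2K}$. Since $\bar F\le KH^2$, this event contributes at most $1$ to the
expectation. Off this event, $\bar F$ depends on $V$ only through its values on
$\cX$.

\medskip\noindent{\bf Counting:} The comparison of $Q_\omega-C_\omega$ at two
actions of one state is a fixed semialgebraic condition on $H$ and eight linear
or quadratic forms in $\omega$. It is therefore decided by the signs of $\cO(1)$
polynomials of degree $\cO(1)$ in $\omega$. By Lemma~\ref{le:warren}, the
policies $\pi_\omega$ have $R^{\cO(d^2)}$ restrictions to $\cX$.

Keep that restriction, and round $(w,A,v)$ as in Lemma~\ref{le:reg}. This moves
$\bar F$ by at most $5$ and leaves $R^{\cO(d^2)}$ candidate pairs $(V,v)$, where
$V$ is set to zero off $\cX$. The list of candidates depends only on the
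streams. Condition on the streams and fix a candidate. Averaging over the
$\tau$th coin gives a factor of at most
$\cosh(u_\tau/H)\,e^{-u_\tau^2/(2H^2)}\le1$, so $e^{\bar F/(2H^2)}$ has
conditional mean at most $1$. Summing over the candidates proves
\eqref{eq:mgf}. \qed

\subsection{Proof of Theorem~\ref{th:lower}}
All $o(1)$ terms are uniform as $K\to\infty$, with $c$ and $p$ fixed. Put
$\ell(k)=\log k/\log K$ and
\[
J=\lceil\log K\rceil,\quad M=2J+3,\quad d=M^2,\quad q=\beta^2/10,\quad
m=Jq,\quad N=\lceil m^3\rceil .
\]
Then $q=\Theta(\log^5K)$ and $\beta^2=o(m)$. We write $\bu_j$ for standard basis
vectors.

\medskip\noindent{\bf Hard Instance:} The actions are $1,\dots,M$, in this
order. The states are $o$, $s_1,\dots,s_4$ and $y_1,\dots,y_N$, and every
episode starts at $o$. With $f_j=\bu_j/3\in\bR^d$, let $\phi(o,j)=f_j$, let
$\phi(s_i,\cdot)=f_i$ for $i\le3$, and let
\[
\phi(s_4,a)=\begin{cases}f_1+2f_2-2f_3,&a=1,\\ f_4,&a\ne1,\end{cases}
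\qquad
\phi(y_i,a)=\begin{cases}f_1,&a=1,\\ f_2,&a\ne1.\end{cases}
\]
Rewards and transitions are specified on $f_1,\dots,f_M$ and extended linearly,
with zero on the unused coordinates.
\begin{itemize}[leftmargin=*]
\item Reward: At steps 1 and 2, every $f_j$ earns $1$. At step 3, $f_1$ earns
$1$ and the others earn $0$.
\item Transition: At step 1, the features $f_1,\dots,f_M$ lead respectively to
\[
s_1,\ \underbrace{s_2,\dots,s_2}_{J},\ s_1,\ \underbrace{s_3,\dots,s_3}_{J},\ s_4 .
\]
At later steps, $f_1$ leads to $s_1$, both $f_2$ and $f_3$ lead to a uniformly
random $y_i$, and the others lead to $s_2$.
\item Cost: At step 1, let $\psi_1(\cdot,j)=\bu_j\in\bR^M$ and
$g_1(\cdot,j)=\kappa_j$, where $\kappa_M=0$ and $\kappa_j^2=(M\log K)/q_j$ for
$j<M$. Here $q_1=K^{0.8}$, $q_{J+2}=K^{0.9}$, and $q_j=q$ otherwise, so
$\sum_j\kappa_j^2=o(1)$. At step 2, let $\psi_2=1$ and $g_2=0$. At step 3, work
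in $\bR^{N+1}$ with $\vartheta_3=\bu_0$ and $\rho^2=1.2/((N+1)\log K)$. Let
\[
\psi_3(y_i,1)=K^{-1/4}(\bu_0+\rho\bu_i),\qquad
\psi_3(y_i,a)=\bu_i\quad(a\ne1),
\]
and let $\psi_3=-\bu_0$ at all other states.
\end{itemize}
At every step, $f_2$ and $f_3$ have the same reward and transition, so $(s_4,1)$
behaves like $f_1$. Since $3\sqrt M\le\sqrt d$, Assumption~\ref{as:lin} holds.
Action $M$ is always safe, and Lemma~\ref{le:gp} gives Condition~\ref{cond}.

Playing $M$ at $o$ and $1$ at $s_4$ is safe and earns the maximum possible
return $3$. Any other action at $s_4$ gives return $2$. It therefore suffices to
show that all but $o(K)$ episodes reach $s_4$ and that $(s_4,1)$ is never
played. We consider only the episodes up to and including its first play, if
there is one. We also assume that the first $\lceil3m\rceil$ uniform draws at
step 2 are distinct, which has probability $1-o(1)$.

\medskip\noindent{\bf The Estimates:} In these episodes every $\Lambda_h^k$ is
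diagonal. If $f_j$ has $n$ samples with mean target $z$, its fitted value is
$nz/(n+9)$ and its bonus is $\beta/\sqrt{n+9}$. With either backup,
$Q_h^k(x,M)\le V_h^k(x)\le\max_aQ_h^k(x,a)$, so backward induction places all
targets in $[0,4]$. Hence, for large $K$,
\begin{equation}\label{eq:tab}
\text{the $Q$-estimate at $f_j$ is at least $\min\{z,3\}$, and it equals $3$ if
$n\le q$.}
\end{equation}
At steps 1 and 3, the kernel features include an orthonormal basis of $\bR^D$,
with $D=M$ and $D=N+1$ respectively. Therefore
$D\log(1+\lfloor(k-1)/D\rfloor/\lambda_g)\le2\gamma_h^k\le D\log k$. By
Lemma~\ref{le:gp},
\begin{equation}\label{eq:lcb}
\hat g_h^k=g_h-(1+o(1))\,\sigma_h^k\sqrt{D\log k}\qquad(k>\sqrt K).
\end{equation}

\noindent{\bf Step 1 Follows a Schedule:} By \eqref{eq:tab}, applied at steps 3,
2 and 1, the two actions leading to $s_1$ always have $Q_1^k=3$. For
$k\le\sqrt K$ we have $\hat g_1^k(o,1)\le\kappa_1-k^{-1/2}<0$, so action 1 is
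played. For $k>\sqrt K$, if action $j<M$ has been played $n$ times,
\eqref{eq:lcb} gives
\[
\hat g_1^k(o,j)=\kappa_j\Big(1-(1+o(1))\sqrt{q_j\ell(k)/(n+1)}\Big).
\]
Moreover $Z_1^k\kappa_j\ge K^{0.05}$. So there is $\eta=o(1)$ with two
properties.
\begin{itemize}[leftmargin=*]
\item If $n\le(1-\eta)q_j\ell(k)$, then $j$ has no penalty and has $Q_1^k=3$, so
no action after $j$ is played.
\item If $n\ge(1+\eta)q_j\ell(k)$, then its penalty exceeds $3$, so $j$ is not
played.
\end{itemize}
These properties determine the visits at step 2 as follows.
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item Each of $s_2$ and $s_3$ is visited at most $(1+o(1))m$ times, and $s_1$ is
visited $\cO(K^{0.9})$ times.
\item Neither $s_3$ nor $s_4$ is visited before episode $K^{0.9}/3$, and $s_3$
is visited at least $m/3$ times before $s_4$ is. This uses $\ell(k)\ge1/2$.
\item By episode $2K^{0.8}$, the state $s_2$ has been visited at least
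$(0.8-o(1))m$ times. Indeed, the first $J+1$ actions fill at most
$(1+o(1))K^{0.8}$ episodes, so a later action is played at some
$k\in[K^{0.8}/2,\,2K^{0.8}]$.
\end{enumerate}

\noindent{\bf Step 3 Records the Visits:} Let $n_i\in\{0,1\}$ count the earlier
plays of an action $a\ne1$ at $y_i$. The plays of action 1 at the states $y_i$
contribute $\cO(mK^{-1/2})=o(1)$ in norm to $\Sigma_3^k$. The rest of
$\Sigma_3^k$ is diagonal and dominates $I$. For $k>\sqrt K$, its entry at
$\bu_0$ is at least $\sqrt K/2$. Hence
$\sigma_3^k(y_i,1)^2=(1+o(1))K^{-1/2}\rho^2/(1+n_i)$, and \eqref{eq:lcb} becomes
\[
\hat g_3^k(y_i,1)=K^{-1/4}\Big(1-\sqrt{1.2\,\ell(k)/(1+n_i)}+o(1)\Big).
\]
Note that $Z_3^kK^{-1/4}\to\infty$.

In the visits counted in (c), we have $1.2\,\ell(k)\le0.96+o(1)$. Action 1 is
therefore rejected, and $n_i$ becomes $1$. Since $1.2/2<1$, action 1 remains
rejected at these states through episode $K$. These plays also reduce the step-3
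estimate at $f_2$ to $o(1)$.

From episode $K^{0.9}/3$ on, we have $1.2\,\ell(k)\ge1.08-o(1)$. Action 1 then
has no penalty wherever $n_i=0$, and its $Q$-estimate is $1+o(1)$. By (b), it is
played at every successor of $s_3$, and $n_i$ remains $0$ there.

\medskip\noindent{\bf Step 2 Underestimates the Optimal Action:} Consider an
episode that reaches $s_4$. With either backup, $V_3^k=1+o(1)$ at $s_1$ and at
all recorded successors of $s_3$. By (a) and (c), $V_3^k=o(1)$ on a fraction at
least $0.8-o(1)$ of the recorded successors of $s_2$, and $V_3^k\le1+o(1)$ on
the rest.

Up to $o(1)$, the step-2 fitted values are thus $2$ at $f_1$, at most $1.2$ at
$f_2$, and $2$ at $f_3$. Each of these features has at least $m/3$ samples, so
their bonuses are $o(1)$. It follows that
\[
Q_2^k(s_4,1)\le2+2(1.2)-2(2)+o(1)=0.4+o(1).
\]
On the other hand, $Q_2^k(s_4,M)\ge1$ by \eqref{eq:tab}. So $(s_4,1)$ is never
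played, and by (a) all but $o(K)$ episodes reach $s_4$. \qed

\subsection{Proof of Theorem~\ref{th:rkhs}}
Fix $h$ and deterministic indices $t\le k$. Condition on the episodes before
$t$, which determine $\hat g_{h+1}^t$ (take $\hat g_{H+1}^t=0$). Run the proof
of Lemma~\ref{le:reg} on the episodes $t\le\tau<k$, replacing $C_\omega$ by
$Z\min\{1,(\hat g_{h+1}^t)_+\}$ with a scalar parameter $Z\in[0,L^2]$. There are
now at most $4d^2$ entries to round, hence at most $L^{20d^2}$ outcomes. The
union bound over all $(h,t,k)$ fails with probability at most
$HK^2L^{-6d^2}\le p/2$.

Under Condition~\ref{cond} we have $\hat g_h^t\le1$, so the minimum is inactive.
Lemma~\ref{le:opt} then holds by the same proof, with $\hat g_h^{t_h(k)}$ in
place of $\hat g_h^k$.

\medskip\noindent{\bf Regret:} Each step has at most
$1+2\gamma_K/\log2\le1+3\gamma_K$ refreshes. Applying \eqref{eq:pot} between
consecutive restarts bounds its left side by $2d\iota(1+3\gamma_K)$. The rest of
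the calculation is unchanged.

\medskip\noindent{\bf Violation:} Let $t=t_h(k)$. The eigenvalues of
$(\Sigma_h^t)^{-1/2}\Sigma_h^k(\Sigma_h^t)^{-1/2}$ are at least $1$, and their
product is at most $2$. Hence $\Sigma_h^k\preceq2\Sigma_h^t$ and
$\sigma_h^t\le\sqrt2\,\sigma_h^k$. Since $\alpha_h^t\le\alpha_h^k$, we get
$g_h-\hat g_h^t\le e_h^t\le\sqrt2\,e_h^k$. With exact observations,
Lemma~\ref{le:gp} and $\alpha_h^k\ge3$ improve this to
$g_h-\hat g_h^t\le\sqrt2(1+\alpha_h^k)\sigma_h^k\le e_h^k$. The violation
calculation of Section~\ref{sec:proof} completes the proof. \qed

\end{document}
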